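\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\numberwithin{equation}{section}

\title{EM Needs Separation Nearly $\sqrt K$\\ for Symmetric Mixtures of $K$ Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Tzamos and Zampetakis proved that the Expectation-Maximization (EM) algorithm converges globally for a balanced mixture of two Gaussians with means $\pm\mu$, however close the means are. We determine how far this extends when the means are the orbit of $\mu$ under a known orthogonal group of order $K$. We construct such mixtures whose means are $\sqrt K/\mathrm{polylog}\,K$ standard deviations apart and whose population likelihood has superpolynomially many bad local maxima. On these mixtures, EM from a small random initialization fails with probability tending to one, although every coordinate on its own is a symmetric mixture of two Gaussians. The construction is optimal up to logarithmic factors: for every group, dimension and signal, every local maximum lies within $O(\sqrt K\log^{3/2}K)$ of a true mean. At separations above this order there are no bad local maxima, and EM on a large sample finds the maximum likelihood estimate from almost every initialization.
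\end{abstract}

\section{Introduction}

The \emph{Expectation-Maximization (EM) algorithm}~\cite{DLR77} fits a latent variable model by alternately computing the posterior of the hidden variables and refitting the parameters to that posterior. The likelihood never decreases, but there are few models in which EM is known to reach its global maximum.

The basic example is due to Daskalakis, Tzamos and Zampetakis~\cite{DTZ17} and, independently, Xu, Hsu and Maleki~\cite{XHM16}. After centering and whitening, a balanced mixture of two Gaussians with a known common covariance is $\frac12\N(\mu,I)+\frac12\N(-\mu,I)$. EM on the single vector $\mu$ converges to $\pm\mu$ from almost every starting point, with no separation assumption. Nothing similar holds for three or more unrelated means, where bad local maxima occur at arbitrarily large separation~\cite{JZBWJ16}.

The centered model has a feature that those counterexamples lack: its means are the images of one vector under the group $\{I,-I\}$. We ask how much of the guarantee survives if we keep this feature and let the number of components grow. Let $G$ be a known group of $K\ge2$ orthogonal $d\times d$ matrices. The \emph{symmetric mixture} with parameter $\mu\in\R^d$ and its \emph{separation} are
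\[
p_\mu=\frac1K\sum_{g\in G}\N(g\mu,I),\qquad \Delta=\min_{g\ne\id}|g\mu-\mu| .
\]
This is also known as the orbit recovery model, and it includes multi-reference alignment. With infinitely many samples, EM is the iteration $\lambda^{(t+1)}=M(\lambda^{(t)})$, where
\begin{equation}\label{eq:EM}
M(\lambda)=\E_{x\sim p_\mu}\Big[\sum_{g\in G}w_g(x)\,g^{-1}x\Big],\qquad
w_g(x)=\frac{e^{\ip{g\lambda}{x}}}{\sum_{h\in G}e^{\ip{h\lambda}{x}}} .
\end{equation}
For $G=\{I,-I\}$ this is the update $\E[\tanh(\ip\lambda x)\,x]$ studied in~\cite{DTZ17}.

Our main result is that the separation needed to exclude bad local maxima, for all groups of order at most $K$, is $\tilde\Theta(\sqrt K)$.

\paragraph{A Lower Bound on the Separation.}
Components that are $C\sqrt{\log K}$ apart barely overlap, and EM then converges locally (Lemma~\ref{lem:local}). Global convergence can require exponentially more.

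\begin{inftheorem}[Failure of EM]
For every large power of two $K$ there is a symmetric mixture of $K$ Gaussians with separation $\sqrt K/\mathrm{polylog}\,K$ whose likelihood has $K^{\omega(1)}$ local maxima, each suboptimal by at least $K/\mathrm{polylog}\,K$. With probability $1-o(1)$, EM started from a short random vector never leaves the ball of radius $\sqrt{2\ln K}$ around the origin.
\end{inftheorem}

The formal statement is Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. A short random vector is the initialization that~\cite{DTZ17} use to bootstrap EM. Our group acts by sign changes, so each coordinate of the mixture follows their one-dimensional model.

Their convergence theorem is in fact what drives the failure. On a polylogarithmic number of coordinates the signs form an error-correcting code of rate just above capacity. EM cannot see the code. It treats these coordinates as separate two-component problems and solves each of them, with a random sign. The resulting vector has almost no correlation with any true mean. It is nevertheless long enough that it occasionally aligns a sample confidently, on the basis of noise alone. These confident errors damp all the remaining coordinates, which carry nearly all of the signal.

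\paragraph{A Matching Upper Bound.}
No group is substantially worse.

\begin{inftheorem}[Location of Local Maxima]
For every $G$, $d$ and $\mu$, every local maximum of the likelihood is within $O(\sqrt K\log^{3/2}K)$ of a true mean. If $\Delta\ge C\sqrt K\log^{3/2}K$, then all fixed points of EM other than the true means are unstable.
\end{inftheorem}

This is Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. The idea is as follows, ignoring logarithms. Suppose that a stable fixed point $\lambda$ is at distance $R$ from the truth, that $N$ group elements compete for a sample, and that the corresponding fitted means are about $D\ge1$ apart. Stability against moves toward the competing true means gives $R^2\lesssim ND$. Stability against moves toward the other points of the orbit of $\lambda$ gives $ND\lesssim K$. Section~\ref{sec:sample} deduces global convergence of EM on a large sample.

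The lower bound is asymptotic in $K$, and the exponent of its logarithm is large and not optimized. We make no claim that data-dependent initializations fail. The upper bound does not bound the number of iterations.

\paragraph{Related Work on Symmetric Mixtures.}
The closest work is that of Fan, Sun, Wang and Wu~\cite{FSWW23}. For each fixed group and generic signal, they show that there are no bad local maxima once the noise is below a level that depends on the group, the dimension and the signal. They also find bad local maxima for cyclic shifts at high noise, where the components nearly coincide and maximum likelihood reduces to moment matching; see also~\cite{KB23}. Theorem~\ref{thm:upper} replaces their instance-dependent noise level by a bound in terms of $K$ alone. Theorem~\ref{thm:lower} shows that bad local maxima persist almost up to that bound. We know of no earlier proof of bad local maxima for well-separated orbits.

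For cyclic shifts of a random signal, the statistical phase transition occurs at $|\mu|\asymp\sqrt{\log K}$~\cite{RBO21}. The tendency of a template to reproduce itself when aligned with pure noise is analyzed in~\cite{BHB24}. For unrelated means, EM converges locally at separation of order $\sqrt{\log K}$~\cite{KC20}. In that setting, \cite{CSXZ24} describe the local optima using Stein's identity and second-order conditions, tools that we also use, and \cite{ZZXFD26} study the separation that gradient EM needs in high dimensions.

\section{Preliminary Observations}\label{sec:prelim}

We write $\ell=\ln K$ and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line. The integrand in~\eqref{eq:EM} is unchanged by $x\mapsto gx$, so we may take $x=\mu+Z$ with $Z\sim\N(0,I)$. Up to an additive constant, the log-likelihood is
\[
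L(\lambda)=\E\ln\sum_g e^{\ip{g\lambda}{x}}-\tfrac12|\lambda|^2,\qquad\text{and}\qquad L(\mu)-L(\lambda)=\KL(p_\mu\,\|\,p_\lambda).
\]
Its global maxima are the true means $g\mu$. Differentiating gives
\begin{equation}\label{eq:deriv}
M(\lambda)=\lambda+\nabla L(\lambda),\qquad v^TDM(\lambda)\,v=\E\Var_w\ip{gv}{x},
\end{equation}
where the subscript $w$ means that $g$ is drawn from the weights $w_g(x)$. Since $L+\frac12|\cdot|^2$ is convex,
\begin{equation}\label{eq:ascent}
L(M(\lambda))\ge L(\lambda)+\tfrac12|M(\lambda)-\lambda|^2 .
\end{equation}
Call $\lambda$ \emph{stable} if $M(\lambda)=\lambda$ and $DM(\lambda)\preceq I$. Every local maximum is stable. Call $\lambda$ \emph{nearly stable} if $|M(\lambda)-\lambda|\le1$ and $DM(\lambda)\preceq2I$.

For any $\lambda$, set
\[
\rho_g=\E w_g,\qquad R_g=|g\lambda-\mu|,\qquad R=\min_gR_g,\qquad D_{gh}=|g\lambda-h\lambda| .
\]
Thus $R$ is the distance from $\lambda$ to the nearest true mean. For $s\in[0,1]$ we have $w_h\le(w_h/w_g)^s$, and taking expectations gives
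\begin{equation}\label{eq:pair}
\rho_h\le\exp\big(-s(R_h^2-R_g^2)/2+s^2D_{gh}^2/2\big).
\end{equation}
Choose $g$ with $R_g=R$, so that $D_{gh}\le R_h+R$. If $R_h>R$, take $s=\frac{R_h-R}{2(R_h+R)}$. In all cases
\begin{equation}\label{eq:tail}
\rho_h\le e^{-(R_h-R)^2/8}.
\end{equation}

\section{Convergence Above the Threshold}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0,C_1$ such that the following hold for all $G$, $d$ and $\mu$.
\begin{enumerate}
\item[(a)] Every nearly stable $\lambda$ is within $C_0\sqrt K\,\ell^{3/2}$ of a true mean.
\item[(b)] If $\Delta\ge C_1\sqrt K\,\ell^{3/2}$, then the true means are the only stable points. The initial points from which EM converges to any other point form a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\g$ be a random group element with conditional law $w(x)$ given $x$, and hence with law $\rho$. Put $u_g=g^{-1}\mu$, so that $|u_g-\lambda|=R_g$. Define
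\[
\Lambda=\ln\big(K(2+R)\big),\qquad S=\{h:\rho_h\ge e^{-4\Lambda}\},\qquad N=|S|,\qquad D=\min_{h\in S}\E D_{\g h}.
\]
Note that $\Prob(\g\in S)\ge\frac12$. Lemmas~\ref{lem:poincare} and~\ref{lem:tau} below show that every linear map $A$ satisfies
\begin{equation}\label{eq:key}
\big(\E|A(u_\g-\lambda)|\big)^2\le C\Lambda\,(1+\sqrt\Lambda\,D)\,\|A\|_F^2 .
\end{equation}
We use this inequality twice.

First let $A$ be the orthogonal projection onto the span of $\{u_g-\lambda:g\in S\}$. Then $\|A\|_F^2\le N$ and $\E|A(u_\g-\lambda)|\ge R/2$, so
\begin{equation}\label{eq:first}
R^2\le C\Lambda\,(N+\sqrt\Lambda\,ND).
\end{equation}

Next let $A$ have one row $v_k=(k\lambda-\lambda)/|k\lambda-\lambda|$ for each $k\in G$, with $v_k=0$ if $k\lambda=\lambda$. Then $\|A\|_F^2\le K$. Take $g\in G$ and $h\in S$ with $D_{gh}\ge\sqrt\Lambda$, and put $k=g^{-1}h$. We have
\[
\ip{v_k}{u_g-\lambda}=\frac{\ip{h\lambda-g\lambda}{\mu-g\lambda}}{D_{gh}}
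=\frac{D_{gh}}2-\frac{R_h^2-R_g^2}{2D_{gh}}\ge\frac{D_{gh}}2-5\sqrt\Lambda .
\]
The last step uses~\eqref{eq:pair} with $s=\sqrt\Lambda/D_{gh}$, together with $\rho_h\ge e^{-4\Lambda}$. If $D_{gh}<\sqrt\Lambda$, the same lower bound holds trivially for $|\ip{v_k}{u_g-\lambda}|$. For fixed $g$, distinct $h$ give distinct $k$. So by Cauchy--Schwarz,
\[
\E|A(u_\g-\lambda)|\ge\frac1{\sqrt N}\sum_{h\in S}\Big(\frac{\E D_{\g h}}2-5\sqrt\Lambda\Big)\ge\sqrt N\Big(\frac D2-5\sqrt\Lambda\Big).
\]
If $D\ge20\sqrt\Lambda$, then~\eqref{eq:key} gives $ND\le C\Lambda^{3/2}K$. Otherwise this bound holds because $N\le K$.

Substituting into~\eqref{eq:first} gives $R^2\le CK\Lambda^3$. Since $\Lambda^3\le CK(2+R)$, it follows that $R\le CK^2$. Hence $\Lambda\le C\ell$, which proves (a).

(b) For $C_1$ large, part (a) places every stable point within $\Delta/8$ of a true mean. By Lemma~\ref{lem:local}, it equals that mean.

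Let $V_0$ be the space of vectors fixed by $G$. The map $M$ ignores the $V_0$-component of its input, and the $V_0$-component of its output is constant. By~\eqref{eq:deriv}, $DM$ is positive definite on $V_0^\perp$. For a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set~\cite{LPPSJR19}. We apply this on $V_0^\perp$.
\end{proof}

The next two lemmas use the notation of this proof and the quantity $\tau=\E\tr\Cov_w(g\lambda)$.

\begin{lemma}\label{lem:poincare}
If $\lambda$ is nearly stable, then $\E|A(u_\g-\lambda)|\le C\sqrt{\ell(1+\tau)}\,\|A\|_F$ for every linear map $A$.
\end{lemma}

\begin{proof}
For any $v$ we have $\ip v{u_g}=\ip{gv}x-\ip{gv}Z$ and $\E\max_g\ip{gv}Z^2\le C\ell|v|^2$. By~\eqref{eq:deriv}, it follows that $\E\Var_w\ip v{u_g}\le C\ell|v|^2$. Summing over the rows of $A$ gives
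\[
\mathcal E:=\E\tr\Cov_w(Au_g)\le C\ell\,\|A\|_F^2 .
\]
Let $F(Z)=\sum_gw_gAu_g$. Then $\E|Au_\g-F|\le\sqrt{\mathcal E}$. The Jacobian of $F$ is the cross-covariance matrix $\Cov_w(Au_g,g\lambda)$, whose squared Frobenius norm is at most $\tr\Cov_w(Au_g)\cdot\tr\Cov_w(g\lambda)$. Pisier's inequality~\cite{Pis86} states that $\E|F-\E F|\le\frac\pi2\E|DF(Z)Z'|$, where $Z'$ is an independent copy of $Z$. Therefore
\[
\E|F-\E F|\le\tfrac\pi2\,\E\|DF\|_F\le\tfrac\pi2\sqrt{\mathcal E\tau}.
\]
Finally, $\E F=A\,\E u_\g$ and $M(\lambda)=\E u_\g+\E\,\g^{-1}Z$. Every unit vector $v$ satisfies $\E\ip{\g v}Z\le\sqrt{2\ell}$. Hence $|\E F-A\lambda|\le(1+\sqrt{2\ell})\|A\|_F$. Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tau}
$\tau\le C(1+\sqrt\Lambda\,D)$.
\end{lemma}

\begin{proof}
For a unit vector $v$ and $s>0$, Jensen's inequality gives $\exp(s\,\E[w_g\ip vZ]/\rho_g)\le e^{s^2/2}/\rho_g$. Optimizing over $s$ gives $|\E[w_gZ]|\le\rho_g\sqrt{2\ln(1/\rho_g)}$. Let $h\in S$ attain the minimum that defines $D$. By Gaussian integration by parts,
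\[
\tau=\sum_g\E\big[w_g\ip Z{g\lambda-h\lambda}\big]\le\sum_gD_{gh}\,\rho_g\sqrt{2\ln(1/\rho_g)} .
\]
The terms with $g\in S$ sum to at most $\sqrt{8\Lambda}\,D$. For $g\notin S$ we have $\rho_g\le\rho_h$, so~\eqref{eq:tail} gives $D_{gh}\le R_g+R_h\le2R+2\sqrt{8\ln(1/\rho_g)}$. Each such term is thus at most $C(1+R)\sqrt{\rho_g}\le C/K$.
\end{proof}

\begin{lemma}\label{lem:local}
If $\Delta\ge C\sqrt\ell$, then $DM\preceq\frac12I$ on the ball of radius $\Delta/8$ around each true mean.
\end{lemma}

\begin{proof}
By symmetry, assume $|\lambda-\mu|\le\Delta/8$. For $g\ne\id$ let $\Delta_g=|g\mu-\mu|$. Then $R_g-R\ge\frac34\Delta_g$, and $|\ip{gv-v}\mu|\le\Delta_g$ for unit $v$. By Cauchy--Schwarz and~\eqref{eq:tail},
\[
v^TDM\,v\le\sum_{g\ne\id}\E\big[w_g\ip{gv-v}x^2\big]\le C\sum_{g\ne\id}(1+\Delta_g^2)e^{-\Delta_g^2/32}\le CKe^{-\Delta^2/64}.\qedhere
\]
\end{proof}

\section{An Illustration with Four Components}\label{sec:four}

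Some separation is needed already for $K=4$. The following example uses the high-noise mechanism of~\cite{FSWW23,KB23}, and it shows how a constraint on the signs can be invisible to EM.

Let $G$ consist of the sign changes of $\R^3$ that flip an even number of coordinates, and let $\mu=(m,m,m)$ with $m$ small. Then $p_{\pm\mu}=\bar p\cdot(1\pm T)$, where $\bar p$ is the product of the three marginals and $T=\prod_j\tanh(mx_j)$. Hence
\[
\KL(p_\mu\|p_{-\mu})=\E_{\bar p}[2T\operatorname{artanh}T]\le2m^6(1+m^2)^3 .
\]
On the boundary of the cube $\{\max_j|\lambda_j+m|\le m/2\}$, some marginal of $p_\lambda$ has a variance that is wrong by at least $3m^2/4$. The fourth moments are bounded, so $\KL(p_\mu\|p_\lambda)\ge cm^4$ there. The cube therefore contains a local maximum in its interior, and it contains no true mean.

Here the components nearly coincide. We next use a longer sign constraint and add many weak coordinates that pull the components far apart.

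\section{Failure Below the Threshold}\label{sec:lower}

Let $G\cong\mathbb Z_2^k$ and $K=2^k$. Index the coordinates of $\R^{K-1}$ by the nontrivial characters $\chi:G\to\{\pm1\}$, and let $(g\lambda)_\chi=\chi(g)\lambda_\chi$. Throughout this section $K$ is sufficiently large. Set
\[
\theta=50\sqrt{\ln\ell},\quad \sigma=\sqrt{2\ell}-\theta,\quad q=\lceil\ell^4\rceil,\quad m=\frac\sigma{\sqrt q},\quad \kappa=\frac{e^{-\theta^2}}\ell,\quad \eps=\kappa\,\ell^{-50}.
\]
Then $m^2\sim2\ell^{-3}$ and $m^2\sqrt{q\ell}\to0$, while $\kappa$ and $\eps$ are fixed negative powers of $\ell$.

Lemma~\ref{lem:code} selects characters $\chi_1,\dots,\chi_q$. We call their coordinates the \emph{head} and all others the \emph{tail}. The signal is
\[
\mu_\chi=m\ \text{ on the head},\qquad \mu_\chi=\eps\ \text{ on the tail}.
\]
We write $\lambda=(\alpha,\beta)$ for the head and tail of $\lambda$, and $M(\lambda)=(\alpha',\beta')$. The argument has three steps.
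\begin{enumerate}
\item \textbf{Decoupling:} on the head, EM is close to $q$ separate two-component iterations.
\item \textbf{Trapping:} once these iterations converge, the head keeps the tail small forever.
\item \textbf{Initialization:} EM reaches such a trap from a short random vector.
\end{enumerate}

\begin{theorem}\label{thm:lower}
The mixture above has separation $\Delta\ge\eps\sqrt{2K}=\sqrt K/\ell^{O(1)}$, and the following hold.
\begin{enumerate}
\item[(a)] There are at least $2^{q-1}$ local maxima $\lambda$ with $|\lambda|\le\sqrt{2\ell}$. Each is at distance at least $\eps\sqrt K/2$ from every true mean and has $L(\mu)-L(\lambda)\ge\eps^2K/3$.
\item[(b)] Let $\lambda^{(0)}\sim\N(0,\eta_0^2I)$, where $0<\eta_0\le K^{-3}$. With probability at least $1-C/\ell$, we have $|\lambda^{(t)}|\le\sqrt{2\ell}$ for all $t$.
\end{enumerate}
\end{theorem}

Put $\hat w_\chi=\sum_gw_g\chi(g)$. Gaussian integration by parts gives
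\begin{equation}\label{eq:coord}
M(\lambda)_\chi=\E[x_\chi\hat w_\chi]=\mu_\chi\,\E\hat w_\chi+\lambda_\chi\,(1-\E\hat w_\chi^2).
\end{equation}
We write $\avg$ for the uniform average over $G$. We also use the norm
\[
\|\lambda\|_*=|\lambda|+\max_g|\ip{g\lambda}\mu| ,
\]
which we apply to heads and tails by padding them with zeros.

\subsection{Decoupling}

Let $f(y)=\E_{x\sim\N(m,1)}[x\tanh(yx)]$ be the one-dimensional update for two components. It is odd and increasing, it is concave on $[0,\infty)$, and $f(m)=m$. Theorem~1 of~\cite{DTZ17} states that
\begin{equation}\label{eq:dtz}
|f(y)-m|\le e^{-\min(y,m)^2/2}\,|y-m|\qquad\text{for }y>0 .
\end{equation}

\begin{lemma}\label{lem:code}
Let $\bar m=m(1+1/\ell)$. There are distinct nontrivial characters $\chi_1,\dots,\chi_q$ such that
\begin{enumerate}
\item[(a)] $|\sum_j\chi_j(g)|\le2\sqrt{q\ell}$ for all $g\ne\id$;
\item[(b)] whenever $\max_j|\alpha_j|\le\bar m$, we have $|\alpha_j'-f(\alpha_j)|\le\ell^{-45}+2\|\beta\|_*$ for all $j$.
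\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $\chi_j$ independently and uniformly from all $K$ characters. With probability $1-o(1)$ they are distinct and nontrivial, and (a) holds by Hoeffding's inequality.

\emph{Soft covering.} For $\alpha\in[-\bar m,\bar m]^q$ and a random sign vector $z$, let $x_i=z_i\alpha_i+Z_i$ for $i\le q$. In the \emph{coded} model, $z=(\chi_i(g))_i$ with $g$ uniform. In the \emph{uncoded} model, $z$ is uniform on $\{\pm1\}^q$. Let $\delta_j(\alpha)$ be the $L^1$ distance between the two laws of $(z_j,x)$, and let $\delta_j=\delta_j(\bar m\mathbf1)$. Multiplying each $x_i$ by $\alpha_i/\bar m$ and adding Gaussian noise turns both models at $\bar m\mathbf1$ into the models at $\alpha$. Hence $\delta_j(\alpha)\le\delta_j$.

We bound $\delta_j$ by the usual soft covering argument~\cite{Wyn75,Cuf13}. Multiplying all codewords by a common uniform sign vector leaves $\delta_j$ unchanged, and it makes the $K$ codewords uniform and pairwise independent. Let $r$ be the density of $(z_j,x)$ given $z$, relative to its uncoded law. Split $r$ at the level $Ke^{-\sqrt\ell}$. The average of the lower part over the codewords has variance at most $e^{-\sqrt\ell}$. Therefore
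\[
\E\delta_j\le e^{-\sqrt\ell/2}+2\,\Prob\big(\ln r>\ell-\sqrt\ell\,\big),\qquad
\ln r=\ln2+\sum_{i\ne j}\big(\bar my_i-\ln\cosh(\bar my_i)\big),
\]
where the $y_i$ are independent $\N(\bar m,1)$. The mean of each summand is the mutual information of a binary-input Gaussian channel, which is at most $\bar m^2/2$. With $\bar\sigma=\bar m\sqrt q\le\sigma+1$, the sum is $2\bar\sigma$-Lipschitz, and $\ell-\sqrt\ell-\ln2-\bar\sigma^2/2\ge(\theta-2)\bar\sigma$. Gaussian concentration bounds the probability by $e^{-(\theta-2)^2/8}\le\ell^{-300}$. By Markov's inequality, with probability $1-o(1)$ all $\delta_j$ are at most $\delta=\ell^{-200}$. Fix characters with all these properties.

\emph{The case $\beta=0$.} Let $p_\alpha$ and $\bar p_\alpha$ be the coded and uncoded densities of $x\in\R^q$. The two posterior means of $z_j$ are $\hat w_{\chi_j}$ and $\tanh(\alpha_jx_j)$. Let $H(x)\le2$ be their absolute difference. Then
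\[
\int\bar p_\alpha H\le\int|\bar p_\alpha-p_\alpha|+\int|p_\alpha\hat w_{\chi_j}-\bar p_\alpha\tanh(\alpha_jx_j)|\le2\delta .
\]
In one coordinate, the uncoded density with parameter $a$, relative to $\N(0,1)$, is $e^{-a^2/2}\cosh(ax)$. For $|a|\le\bar m$ this is at least $\frac12$, and its variance is $\cosh(a^2)-1\le a^4$. Hence $\int\bar p_{m\mathbf1}^{\,2}/\bar p_\alpha\le(1+Cm^4)^q\le2$. Cauchy--Schwarz now gives
\[
\int p_{m\mathbf1}H\le2\delta+\int\bar p_{m\mathbf1}H\le C\sqrt\delta,\qquad
|\alpha_j'-f(\alpha_j)|\le\int p_{m\mathbf1}|x_j|H\le C\delta^{1/4}\le\ell^{-45}.
\]

\emph{General $\beta$.} Let $w$ and $\tilde w$ be the weights at $(\alpha,0)$ and $(\alpha,\beta)$, and let $b(g)=\ip{g\beta}\mu$. The weights $w$ do not depend on the tail of $Z$. Averaging over that tail by Jensen's inequality, and then using Hoeffding's lemma, gives
\[
\E\KL(w\|\tilde w)\le\tfrac12|\beta|^2+\E\Big[\ln\sum_gw_ge^{b(g)}-\sum_gw_gb(g)\Big]\le\tfrac12\|\beta\|_*^2 .
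\]
By Pinsker's inequality and $\E x_j^2\le2$, the tail changes $\alpha_j'$ by at most $\E[|x_j|\,\|w-\tilde w\|_1]\le2\|\beta\|_*$.
\end{proof}

\subsection{Trapping}

Call $\lambda$ \emph{flat} if
\[
|\lambda|^2\le2\ell,\qquad |\ip{g\lambda}\mu|\le1\ \text{ for all }g,\qquad |\ip{g\lambda}\lambda|\le1\ \text{ for all }g\ne\id .
\]
At a flat point the posterior resembles the Gibbs measure of the random energy model~\cite{Der81}. Let $P(h)=\sum_g\E[w_gw_{gh}]$, so that $\E\hat w_\chi^2=\sum_hP(h)\chi(h)$.

\begin{lemma}\label{lem:flat}
If $\lambda$ is flat, then $\rho_g\le C/K$ for all $g$, and $P(h)\le C/K$ for all $h\ne\id$. If moreover $|\lambda|\ge\sigma-1$, then $P(\id)\ge\kappa$, and $\E\hat w_\chi^2\ge\kappa$ for all $\chi$.
\end{lemma}

\begin{proof}
Let $W_g=\exp(\ip{g\lambda}Z-|\lambda|^2/2)$ and $U=\sum_gW_g$. Flatness gives $w_g\le e^2W_g/U$. The law of $(W_g)$ is invariant under translations of $G$, so $\rho_g\le e^2/K$.

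Take $g\ne h$. Weighting the law of $Z$ by $W_h$ shifts $Z$ by $h\lambda$. This shift multiplies $W_g$ by at most $e$, and it multiplies every term of $U$ by at least $1/e$. Hence
\[
\E[w_gw_h]\le e^4\,\E[W_hW_g/U^2]\le e^7\,\E[W_g/U^2]=e^7K^{-2}\,\E[K/U].
\]
To bound $P$ off the identity, it remains to show that $\E[K/U]\le C$.

Kahane's inequality~\cite{Kah85} states that, for a centered Gaussian vector $X$ and a bounded convex function $F$ on $[0,\infty)$, the quantity $\E F(\sum_ge^{X_g-\E X_g^2/2})$ does not decrease when the covariance increases entrywise. By monotone convergence it applies to $F(y)=1/y$. Here $\ip{g\lambda}{h\lambda}\le1+2\ell\cdot\mathbf1[g=h]$. Let $V$ and the $V_g$ be independent, each with logarithm distributed as $\N(-\ell,2\ell)$. We obtain
\[
\E[K/U]\le e\,\E\Big[K\Big/\sum_gV_g\Big]=e\int_0^\infty\psi(s)^K\,ds,\qquad \psi(s)=\E e^{-sV/K}.
\]
With $\Phi$ the standard normal distribution function,
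\[
\psi(s)\le1-\frac s{2K}\E[V;\,V\le K/s]=1-\frac s{2K}\,\Phi\Big(\frac{-\ln s}{\sqrt{2\ell}}\Big).
\]
So $\psi(s)^K\le e^{-s/5}$ for $s\le\ell^2$, and $\psi(s)^K\le e^{-\ell^2/5}$ for $\ell^2\le s\le2K^3$ by monotonicity. For $s\ge2K^3$ we use $\psi(s)\le(K/s)\E[1/V]=K^3/s$. The integral is therefore bounded.

Now assume $r=|\lambda|\ge\sigma-1$. Fix $g$, and condition on a value of $X=\ip{g\lambda}Z$ with $6\le X-\ell-r^2/2\le7$. Then $W_g\ge e^6K$. For $h\ne g$, put $\gamma=\ip{h\lambda}{g\lambda}/r^2$. Then $\E[W_h\mid X]=e^{\gamma X-\gamma^2r^2/2}\le e^2$. With conditional probability at least $\frac12$ we thus have $\sum_{h\ne g}W_h\le2e^2K$, which forces $w_g\ge\frac34$. The events $\{w_g\ge\frac34\}$ are disjoint, so
\[
\Prob\big(\max_gw_g\ge\tfrac34\big)\ge\frac{cK}r\exp\Big(-\frac{(\ell+7+r^2/2)^2}{2r^2}\Big)
=\frac{ce^{-7}}r\exp\Big(-\frac{(\ell+7-r^2/2)^2}{2r^2}\Big)\ge4\kappa .
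\]
The last step uses $0\le\ell-r^2/2\le(\theta+1)\sqrt{2\ell}$. On this event, $\sum_gw_g^2\ge\frac14$ and every $\hat w_\chi^2\ge\frac14$.
\end{proof}

\begin{lemma}\label{lem:damp}
If $\lambda$ is flat and $|\beta|\le1$, then $\|\beta'\|_*\le\|\beta\|_*+C\eps$. If moreover $|\lambda|\ge\sigma-1$, then $\|\beta'\|_*\le(1-\kappa)\|\beta\|_*+C\eps$.
\end{lemma}

\begin{proof}
We prove the second claim. The first follows by replacing $\kappa$ with $0$. By Parseval, $\sum_\chi(\E\hat w_\chi)^2\le K\sum_g\rho_g^2\le C$. So~\eqref{eq:coord} gives $|\beta'|\le(1-\kappa)|\beta|+C\eps$.

Let $b(g)=\ip{g\beta}\mu=\eps\sum_{\chi\in\text{tail}}\beta_\chi\chi(g)$, and define $b'$ from $\beta'$ in the same way. Again by~\eqref{eq:coord},
\[
b'(g)=(1-P(\id))\,b(g)-\sum_{h\ne\id}P(h)\,b(gh)+\eps^2\Big(K\rho_g-1-\sum_{j\le q}\chi_j(g)\,\E\hat w_{\chi_j}\Big).
\]
The middle term is at most $C\avg|b|\le C\eps|\beta|$ in absolute value, and the last is at most $Cq\eps^2$. Hence $\max|b'|\le(1-\kappa)\max|b|+C\eps$.
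\end{proof}

Call $s\in\{\pm1\}^q$ \emph{typical} if $|\sum_js_j\chi_j(g)|\le2\sqrt{q\ell}$ for all $g$. By Hoeffding's inequality, all but a $2/K$ fraction of sign vectors are typical. Define
\[
\mathcal T_s=\big\{(\alpha,\beta):\ \max_j|\alpha_j-ms_j|\le m/\ell^2,\ \ \|\beta\|_*\le\ell^{-8}\big\}.
\]

\begin{lemma}\label{lem:trap}
If $s$ is typical, then every point of $\mathcal T_s$ is flat, and $M$ maps $\mathcal T_s$ into its interior.
\end{lemma}

\begin{proof}
On $\mathcal T_s$ we have $|\lambda|=\sigma+o(1)$. By typicality and Lemma~\ref{lem:code}(a), the inner products in the definition of flatness are at most $2m^2\sqrt{q\ell}+3qm^2/\ell^2+\ell^{-8}=o(1)$ in absolute value. By Lemma~\ref{lem:code}(b) and~\eqref{eq:dtz},
\[
|\alpha_j'-ms_j|\le(1-m^2/3)\,m/\ell^2+3\ell^{-8}<m/\ell^2,
\]
because $m^3/\ell^2\asymp\ell^{-6.5}$. By Lemma~\ref{lem:damp}, $\|\beta'\|_*\le(1-\kappa)\ell^{-8}+C\eps<\ell^{-8}$.
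\end{proof}

\subsection{Initialization}

As observed in~\cite{DTZ17}, EM near the origin is the power method. Here its matrix is $J=\mathrm{diag}(1+\mu_\chi^2)$. We need an error bound that does not grow with $K$.

\begin{lemma}\label{lem:linear}
If $\|\lambda\|_*\le1$, then $\|M(\lambda)-J\lambda\|_*\le C\|\lambda\|_*^2$.
\end{lemma}

\begin{proof}
Let $\nu=\|\lambda\|_*$ and $Y_g=\ip{g\lambda}x$. Each $Y_g$ is Gaussian, with mean and standard deviation at most $\nu$ in absolute value, and $\avg Y=0$. So $H_g=e^{Y_g}-1-Y_g\ge0$ has $L^4$ norm at most $C\nu^2$. Since $Kw_g=e^{Y_g}/(1+\avg H)$,
\[
|Kw_g-1-Y_g|\le H_g+e^{Y_g}\avg H,
\]
and the right side has $L^2$ norm at most $C\nu^2$. Thus $K\rho_g=1+\ip{g\lambda}\mu+\zeta(g)$ with $\max|\zeta|\le C\nu^2$. Also, by Parseval, $\sum_{\chi\ne1}\E\hat w_\chi^2=\E\avg(Kw-1)^2\le C\nu^2$.

With $\hat\zeta_\chi=\avg(\zeta\chi)$, equation~\eqref{eq:coord} becomes
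\[
(M(\lambda)-J\lambda)_\chi=\mu_\chi\hat\zeta_\chi-\lambda_\chi\E\hat w_\chi^2 .
\]
The absolute values of the terms $\lambda_\chi\E\hat w_\chi^2$ sum to at most $C\nu^3$, so they contribute at most $C\nu^3$ to $\|\cdot\|_*$. The vector $v=(\mu_\chi\hat\zeta_\chi)_\chi$ has $|v|\le C\nu^2$, and
\[
|\ip{gv}\mu|=\Big|\eps^2(\zeta(g)-\avg\zeta)+(m^2-\eps^2)\sum_{j\le q}\hat\zeta_{\chi_j}\chi_j(g)\Big|\le(2\eps^2+m^2\sqrt q)\max|\zeta|\le C\nu^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:init}
Initialize EM as in Theorem~\ref{thm:lower}(b). With probability at least $1-C/\ell$, it reaches $\mathcal T_s$ for some typical $s$, and all earlier iterates have Euclidean norm at most $\sqrt{2\ell}$.
\end{lemma}

\begin{proof}
Write $\lambda^{(0)}=\eta_0\xi$, with head coordinates $\xi_1,\dots,\xi_q$. We condition on the event that $\ell^{-5}\le|\xi_j|\le\ell$ for all $j$ and that the tail of $\xi$ has Euclidean norm at most $2\sqrt K$. Its probability is at least $1-C/\ell$. The $\xi_j$ remain i.i.d.\ and symmetric. Let $\eta_t=\eta_0(1+m^2)^t$. Let $T$ be the first time at which $\eta_T\ge\ell^{-30}$, and put $\eta=\eta_T\le2\ell^{-30}$.

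\emph{The first $T$ steps.} Projection onto the head has operator norm at most $1+\sigma$ for $\|\cdot\|_*$. So projection onto the tail has norm at most $\ell$, and $J^t$ has norm at most $\ell(1+m^2)^t$. The head of $J^t\lambda^{(0)}$ has norm at most $\ell^4\eta_t$. Its tail has norm at most $K\eta_0(1+\eps^2)^t\le K\eta_0(1+m^2)^{t/4}$, which is at most $1/K$ for $t\le T$. Summing geometric series,
\[
\sum_{t\le T}\frac{(\|J^t\lambda^{(0)}\|_*+\eta_t)^2}{\eta_t}\le\frac C{m^2}\big(\ell^8\eta+K^2\eta_0\big)\le C\ell^{11}\eta .
\]
Let $E_t=\|\lambda^{(t)}-J^t\lambda^{(0)}\|_*$. If $t\le T$ and $E_i\le\eta_i$ for all $i<t$, then Lemma~\ref{lem:linear} gives
\[
E_t\le C\ell\,\eta_t\sum_{i<t}\|\lambda^{(i)}\|_*^2/\eta_i\le\ell^{13}\eta\,\eta_t\le\eta_t .
\]
By induction this holds for all $t\le T$. In particular,
\begin{equation}\label{eq:handoff}
\Big|\frac{\alpha_j^{(T)}}{\eta\xi_j}-1\Big|\le\ell^{-10},\qquad \|\beta^{(T)}\|_*\le\ell^{14}\eta^2+1/K\le\ell^{-45}.
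\end{equation}

\emph{The next $q$ steps.} Define $y_j^{(0)}=\eta\xi_j$ and $y_j^{(n+1)}=f(y_j^{(n)})$, and let $s_j=\mathrm{sign}(\xi_j)$. Then $s_jy_j^{(n)}$ increases with $n$ and lies in $[\ell^{-35},m]$. By concavity and~\eqref{eq:dtz}, $f(y)/y\ge f(m/2)/(m/2)\ge1+m^2/10$ on $(0,m/2]$. On $[m/2,m]$, the distance to $m$ shrinks by a factor $e^{-m^2/8}$ in each step. Since $q\gg m^{-2}\ln\ell$, we get $|y_j^{(q)}-ms_j|\le m/(2\ell^2)$.

For each $n$, the $y_j^{(n)}$ are i.i.d., symmetric and bounded by $m$. We apply Hoeffding's inequality, using Lemma~\ref{lem:code}(a) for the mean of the second sum below. With probability at least $1-Cq/K$, the vector $s$ is typical and, for all $n\le q$,
\begin{equation}\label{eq:pathflat}
\max_g\Big|m\sum_jy_j^{(n)}\chi_j(g)\Big|\le2m^2\sqrt{q\ell},\qquad
\max_{g\ne\id}\Big|\sum_j(y_j^{(n)})^2\chi_j(g)\Big|\le4m^2\sqrt{q\ell}.
\end{equation}
On this event we show by induction on $n\le q$ that
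\[
\big|\alpha_j^{(T+n)}/y_j^{(n)}-1\big|\le5(n+1)\ell^{-10}\le\ell^{-5},\qquad
\|\beta^{(T+n)}\|_*\le\ell^{-45}+Cn\eps\le2\ell^{-45}.
\]
The case $n=0$ is~\eqref{eq:handoff}. Assume the bounds for $n$. Together with~\eqref{eq:pathflat} they make $\lambda^{(T+n)}$ flat, so Lemma~\ref{lem:damp} gives the next bound on the tail. The map $f$ does not increase relative errors, because it is odd and is increasing and concave on $[0,\infty)$. The additive error in Lemma~\ref{lem:code}(b) is at most $5\ell^{-45}\le5\ell^{-10}|y_j^{(n+1)}|$. This gives the next bound on the head. At $n=q$ we obtain $\lambda^{(T+q)}\in\mathcal T_s$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}:}
Each $g\ne\id$ flips exactly $K/2$ coordinates, so $\Delta^2\ge2K\eps^2$. Part (b) follows from Lemmas~\ref{lem:trap} and~\ref{lem:init}.

For (a), take a typical $s$ and let $\lambda$ maximize $L$ on the compact set $\mathcal T_s$. Since $M(\lambda)\in\mathcal T_s$, inequality~\eqref{eq:ascent} forces $M(\lambda)=\lambda$. So $\lambda$ is interior to $\mathcal T_s$ and is a local maximum. The sets $\mathcal T_s$ are disjoint, and at least $2^{q-1}$ sign vectors are typical.

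The distance bound follows from $|\lambda|\le\sqrt{2\ell}$ and $|\mu|^2\ge\eps^2(K-1)$. Finally, Jensen's inequality and flatness give $L(\lambda)\le\ln\sum_ge^{\ip{g\lambda}\mu}\le\ell+1$, whereas keeping only the term $g=\id$ gives $L(\mu)\ge|\mu|^2/2$.\qed

\section{Sample Based Iteration}\label{sec:sample}

We return to an arbitrary group. Let $M_n$ and $L_n$ be the versions of $M$ and $L$ computed from the first $n$ terms of an i.i.d.\ sequence $x_i\sim p_\mu$.

\begin{theorem}\label{thm:sample}
Suppose that $\Delta\ge C_1\sqrt K\,\ell^{3/2}$. Almost surely, for all sufficiently large $n$, the maximizers of $L_n$ form a single orbit $G\hat\mu_n$, and the iterates of $M_n$ converge to one of them from almost every initial point. The representative can be chosen so that $|\hat\mu_n-\mu|\le3|M_n(\mu)-\mu|$, where $\E|M_n(\mu)-\mu|^2\le d/n$.
\end{theorem}

\begin{proof}
We have $|M_n|\le\frac1n\sum_i|x_i|$, so for large $n$ the image of $M_n$ lies in a fixed ball. By the uniform law of large numbers, $M_n\to M$ and $DM_n\to DM$ uniformly on compact sets. Hence, for large $n$, every stable point of $M_n$ is nearly stable for $M$. By Theorem~\ref{thm:upper}(a), it lies within $\Delta/8$ of a true mean.

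By Lemma~\ref{lem:local}, $M_n$ eventually maps each of these balls into itself as a $\frac23$-contraction. Let $\hat\mu_n$ be its fixed point in the ball around $\mu$. Then $|\hat\mu_n-\mu|\le3|M_n(\mu)-\mu|$. The stable points are exactly the orbit $G\hat\mu_n$, so they are the maximizers of $L_n$.

The function $L_n$ is real analytic and satisfies~\eqref{eq:ascent}. For an analytic function, a bounded sequence of gradient steps that satisfies this ascent inequality converges~\cite{AMA05}. So every trajectory converges to a fixed point. Once the samples span $\R^d$, the matrix $DM_n$ is positive definite on $V_0^\perp$. As in Theorem~\ref{thm:upper}(b), the limit is then stable for almost every initial point.

Finally, write a sample as $x=g\mu+Z$ with $g$ uniform. Its contribution to $M_n(\mu)-\mu$ is $\frac1n\E[g^{-1}Z\mid x]$, which has mean zero and second moment at most $d/n^2$.
\end{proof}

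\end{document}
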